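# A short proof that the Nesterov–Todd direction is a Newton direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd, Toh, and Tütüncü proved that, at a positive definite primal-dual pair $(X,S)$ of a semidefinite program, the Nesterov–Todd (NT) direction is the Newton direction for the centrality condition symmetrized by any matrix $P$ with $P^TP=W^{-1}$, where $W$ is the NT scaling matrix. We prove this in a few lines. The two linear equations to be compared are $XZ=\nu I$ and its symmetrization, for one and the same symmetric matrix $Z$. They are therefore equivalent for the same reason that symmetrization does not move the central path. The argument needs no scaled variables, no Kronecker products, and no uniqueness theorem for either system. We also shorten the proof of the companion theorem: for positive definite $X$ and $S$, linearly independent constraints, and any invertible $P$, the Newton system has a unique solution if the symmetrized product of $X$ and $S$ is positive semidefinite.

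**Key words.** semidefinite programming, Nesterov–Todd direction, Newton direction, central path

**AMS subject classifications.** 90C22, 90C51

## 1. Introduction

This note concerns search directions for the semidefinite program and its dual

$$
\min_X\{\,C\bullet X:\ \mathcal AX=b,\ X\succeq0\,\},\qquad
\max_{y,S}\{\,b^Ty:\ \mathcal A^Ty+S=C,\ S\succeq0\,\}. \tag{1}
$$

Here $\mathcal AX:=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^Ty:=\sum_i y_iA_i$. The matrices $C,A_1,\dots,A_m$ are real and symmetric of order $n$, and the $A_i$ are linearly independent.

Nesterov and Todd [4, 5] obtained a primal-dual direction for (1) from their theory of self-scaled barriers. Other directions come from symmetrizing the centrality condition $XS=\nu I$ and applying Newton's method, as in Alizadeh, Haeberly, and Overton [1], Monteiro [2], and Y. Zhang [12]. The main theorem of Todd, Toh, and Tütüncü [8, Theorem 3.5] joins the two approaches: when $X$ and $S$ are positive definite, the NT direction is such a Newton direction, for a suitable symmetrization. Their Mehrotra-type corrector for the NT method is built on this fact. Sturm and S. Zhang [7] independently reached a Newton interpretation through a symmetric primal-dual transformation.

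The proof in [8] shows that the NT direction satisfies the Newton system, and then appeals to a general uniqueness theorem [8, Theorem 3.1]. That theorem extends work of Shida, Shindoh, and Kojima [6] and is proved with symmetrized Kronecker products. The shortest other proof we know transforms the iterates and the directions so that $X$ and $S$ coincide, inverts a Lyapunov operator, and transforms back. This scaled formulation goes back to [7] and is now standard; see [10] or, for a recent instance, [11, Section 2.3].

Our observation is that the linearized equations are themselves centrality conditions. Put

$$Z:=S+\Delta S+W^{-1}\Delta X\,W^{-1}.$$

The NT equation says that $XZ=\nu I$, and the Newton equation says that the symmetrization of $XZ$ is $\nu I$. Zhang's lemma [12], which is needed in any case to justify symmetrizing, says that these statements are equivalent. Its proof takes three sentences and is included. The theorems below are those of [8], in their full generality; our contribution is to the proofs.

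Section 2 defines the NT direction. Section 3 contains Zhang's lemma, the general uniqueness theorem, and the main theorem. The proof of the main theorem (Subsection 3.3) uses only the lemma and can be read directly after Subsection 3.1. Section 4 compares it with the earlier proofs.

We write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $U\bullet V:=\operatorname{Tr}UV$, and $\|\cdot\|_F$ for the Frobenius norm. For a linear operator $G$ on $\mathcal S^n$, $G^T$ is the adjoint. We call $G$ positive definite if $V\bullet GV>0$ for all $V\neq0$, without requiring $G=G^T$. Throughout, $(X,y,S)$ is an iterate, feasible or not, with $X\succ0$ and $S\succ0$. The directions $\Delta X$ and $\Delta S$ range over $\mathcal S^n$. The target $\nu$ is any real number; in [8] it is $\sigma X\bullet S/n$ with $\sigma\in[0,1]$.

## 2. The scaling matrix and the Nesterov–Todd equations

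The scaling matrix is

$$W:=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\succ0 .$$

Multiplying out gives $WSW=X$, which we use in the form

$$XW^{-1}=WS. \tag{2}$$

Every direction considered here satisfies the feasibility equations

$$\mathcal A\,\Delta X=r_p,\qquad \mathcal A^T\Delta y+\Delta S=R_d, \tag{3}$$

where $r_p:=b-\mathcal AX$ and $R_d:=C-S-\mathcal A^Ty$. The NT direction is defined by (3) together with

$$W^{-1}\Delta X\,W^{-1}+\Delta S=\nu X^{-1}-S. \tag{4}$$

This is system (3′) of [8].

For completeness we recall why it has exactly one solution. The system is square, so it suffices to consider zero right-hand sides. Then (3) gives

$$\Delta X\bullet\Delta S=-\Delta y^T\mathcal A\,\Delta X=0, \tag{5}$$

while (4) gives $\Delta X\bullet\Delta S=-\|W^{-1/2}\Delta X\,W^{-1/2}\|_F^2$. Hence $\Delta X=0$ and $\Delta S=0$, and $\Delta y=0$ because the $A_i$ are independent.

## 3. The symmetrized Newton system

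### 3.1. Symmetrizing the centrality condition

For an invertible matrix $P$ and a square matrix $M$, Zhang [12] sets

$$H_P(M):=\tfrac12\left[PMP^{-1}+(PMP^{-1})^T\right].$$

The following lemma is his. We need it for matrices that may be indefinite and for $\nu=0$, and we prove it in that form.

**Lemma 3.1.** *Let $P$ be invertible, and let $M$ be the product, in either order, of a matrix $G\succ0$ and a matrix $Z\in\mathcal S^n$. Then $H_P(M)=\nu I$ if and only if $M=\nu I$.*

*Proof.* If $H_P(M)=\nu I$, then $P(M-\nu I)P^{-1}$ is skew-symmetric, so the eigenvalues of $M-\nu I$ are purely imaginary. But $M-\nu I$ is similar to the symmetric matrix $G^{1/2}ZG^{1/2}-\nu I$, which thus has only zero eigenvalues and vanishes. The converse is immediate. □

In particular, the condition $XS=\nu I$ defining the central path may be written as $H_P(XS)=\nu I$. Linearizing the latter, with $P$ held fixed, gives

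$$H_P(XS+X\Delta S+\Delta X\,S)=\nu I. \tag{6}$$

We call (3), (6) the Newton system. In vectorized form it is system (16) of [8].

### 3.2. Existence and uniqueness of the Newton direction

Define operators on $\mathcal S^n$ by

$$EU:=H_P(US),\qquad FV:=H_P(XV),$$

so that (6) reads $E\,\Delta X+F\,\Delta S=\nu I-H_P(XS)$. These are the operators represented by the matrices $E$ and $F$ of [8]. Both are invertible, by Lemma 3.1 with $\nu=0$.

For $K\in\mathcal S^n$ and $Q:=P^{-1}KP$, the cyclic property of the trace gives

$$K\bullet H_P(M)=\operatorname{Tr}QM,\qquad K^2\bullet H_P(M)=\operatorname{Tr}Q^2M \tag{7}$$

for every square matrix $M$. Thus $K\bullet EU=\operatorname{Tr}USQ$ for all $U\in\mathcal S^n$, which means that

$$E^TK=\tfrac12(SQ+Q^TS). \tag{8}$$

**Theorem 3.2** ([8, Theorem 3.1]). *Let $X\succ0$ and $S\succ0$, let $P$ be invertible, and let the $A_i$ be linearly independent. If $E^{-1}F$ is positive definite, then the Newton system has a unique solution. Moreover, $E^{-1}F$ is positive definite whenever $H_P(XS)\succeq0$.*

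*Proof.* The system is square. A solution of its homogeneous version has $\Delta X=-E^{-1}F\,\Delta S$, so $\Delta S\bullet E^{-1}F\,\Delta S=0$ by (5). If $E^{-1}F$ is positive definite, then $\Delta S=0$, whence $\Delta X=0$ and $\Delta y=0$.

Now suppose that $H_P(XS)\succeq0$. Write a given nonzero $V\in\mathcal S^n$ as $V=E^TK$, and let $Q:=P^{-1}KP\neq0$. By (7) and (8),

$$
\begin{aligned}
V\bullet E^{-1}FV=K\bullet FV=\operatorname{Tr}QXV
&=\tfrac12\operatorname{Tr}Q^2XS+\tfrac12\operatorname{Tr}QXQ^TS\\
&=\tfrac12\,K^2\bullet H_P(XS)+\tfrac12\,\|S^{1/2}QX^{1/2}\|_F^2 .
\end{aligned}
$$

The first term is nonnegative, being an inner product of positive semidefinite matrices, and the second is positive. □

The substitution $V=E^TK$ and the splitting into two terms are taken from [8]. What we have changed is that (7) replaces the Kronecker calculus, Lemma 3.1 supplies the invertibility of $E$, and the familiar orthogonality relation (5) replaces the Schur complement. For $P=I$, other sufficient conditions are given by Monteiro and Zanjácomo [3] and by Tunçel and Wolkowicz [9].

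### 3.3. The Newton equation as a centrality condition

We come to the main theorem. Nothing from Subsection 3.2 is used in its proof.

**Theorem 3.3** ([8, Theorem 3.5]). *Let $X\succ0$ and $S\succ0$, and let $P^TP=W^{-1}$. Then a pair $\Delta X,\Delta S\in\mathcal S^n$ satisfies (4) if and only if it satisfies (6). Consequently the NT system (3), (4) and the Newton system (3), (6) have the same solutions.*

*Proof.* With $Z:=S+\Delta S+W^{-1}\Delta X\,W^{-1}\in\mathcal S^n$, equation (4) says that $XZ=\nu I$. By (2),

$$XZ=XS+X\Delta S+WS\,\Delta X\,W^{-1}.$$

Since $PW=P^{-T}$ and $W^{-1}P^{-1}=P^T$, the last term satisfies

$$P\,(WS\,\Delta X\,W^{-1})\,P^{-1}=P^{-T}S\,\Delta X\,P^T=(P\,\Delta X\,S\,P^{-1})^T,$$

so it has the same image under $H_P$ as $\Delta X\,S$. Hence (6) says that $H_P(XZ)=\nu I$, and Lemma 3.1 completes the proof. □

**Remarks.**

- When the $A_i$ are independent, the common solution exists and is unique, by Section 2. For these choices of $P$, unique solvability of the Newton system is thus a consequence of the theorem rather than a step in its proof.
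- The proof does not use (3). It applies unchanged when (3) is replaced by other equations, such as those of a semidefinite complementarity problem.
- Definiteness of $X$ enters through Lemma 3.1, and the algebraic relation (2) alone would not suffice. Take $X=S=\operatorname{diag}(1,-1)$, $W=P=I$, and $\nu=1$. Then $\Delta X=0$, $\Delta S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ satisfies (6) but not (4).

## 4. Comparison with earlier proofs

The proof in [8] also uses (2). It multiplies (4) by suitable matrices in two ways and adds the results, which shows that (4) implies (6). The reverse inclusion of solution sets then requires that the NT system be solvable and that the Newton system have at most one solution. The latter is obtained from Theorems 3.1 and 3.2 of [8] and the Kronecker identities of its appendix. Writing the left side of (6) as $H_P(XZ)$ gives both implications at once.

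The scaled proof introduces

$$\Lambda:=PXP^T,\qquad \widetilde{\Delta X}:=P\,\Delta X\,P^T,\qquad \widetilde{\Delta S}:=P^{-T}\Delta S\,P^{-1},$$

and checks that $P^{-T}SP^{-1}=\Lambda$ as well. It then rewrites (6) as

$$L(\widetilde{\Delta X}+\widetilde{\Delta S})=\nu I-\Lambda^2,\qquad L(U):=\tfrac12(\Lambda U+U\Lambda).$$

After showing that $L$ is invertible, it solves to get $\widetilde{\Delta X}+\widetilde{\Delta S}=\nu\Lambda^{-1}-\Lambda$ and undoes the scaling to recover (4).

This argument is the closest to ours. Indeed, $H_P(XZ)=L(P^{-T}ZP^{-1})$, so Lemma 3.1 plays the part that the invertibility of $L$ plays there. The saving is that the passage to scaled variables and back disappears, and that the only auxiliary fact is the one already required to know that (6) linearizes an equation for the central path. Beyond that fact, the theorem costs one transposition. We have not found this reduction in the literature. Table 1 summarizes the comparison.

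| Proof | Scaled variables | Solvability of the full systems needed | Passage from (6) to (4) |
|---|---|---|---|
| Todd, Toh, and Tütüncü [8] | no | yes | general uniqueness theorem |
| Scaled formulation [7, 10] | yes | no | inversion of $L$, then unscaling |
| Subsection 3.3 | no | no | Lemma 3.1 applied to $XZ$ |

*Table 1. Ingredients of three proofs of Theorem 3.3.*
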